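\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}

\title{An elementary proof of the consistency of ELBO maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational inference, models are often compared through their Evidence Lower Bound (ELBO). Ch\'erief-Abdellatif justified this practice for tempered posteriors by an oracle inequality in R\'enyi divergence. The standard proof applies the Donsker--Varadhan formula on the union of the models and then Jensen's inequality on the sample space. We replace both steps by one pointwise use of $\log x\le x-1$ in the selected model. This gives the theorem with its original constants, whether or not one of the models is correct. As an illustration, we derive the rate for probabilistic PCA in a few lines, with explicit constants and a smaller logarithmic factor.
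\end{abstract}

\section{Introduction}
\label{sec:intro}

Variational Bayes replaces a posterior distribution by the member of a tractable family with the largest Evidence Lower Bound (ELBO); see \citet{Blei} for a survey. Its frequentist theory is particularly simple when the likelihood is raised to a power $\alpha<1$. \citet{BPY} studied such tempered posteriors under a prior mass condition alone, and \citet{AR} and \citet{YPB} treated their variational approximations.

When several models compete, it is natural to keep the one whose optimized ELBO is highest. \citet{CAA} analysed a penalized form of this rule for mixtures. \citet{CA} then proved, for general models of i.i.d.\ data, that the selected approximation satisfies the risk bound of the true model up to a penalty term, and gave an oracle inequality for the misspecified case. Untempered posteriors are studied by \citet{ZG} and \citet{OL}, and refinements based on mutual information by \citet{KA}.

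These bounds descend from the resolvability bound of \citet{BC}. For point estimators in a countable family, \citet{Li} found a short proof, which bounds the selected term by a sum and applies Jensen's inequality; see \citet[Theorem II.1]{BK}. For randomized estimators, the closest work is \citet{Zhang}. His Corollary 3.1, applied to the disjoint union of the models, also yields the oracle inequality, and his proof is the simplest earlier one that we know. Like the proof in \citet{CA}, it has two convexity steps. The Donsker--Varadhan inequality, itself proved by normalizing a Gibbs distribution and applying Jensen's inequality, produces the logarithm of a random integral. A second use of Jensen's inequality, over the sample, removes this logarithm.

In this paper, we observe that the logarithm never has to be produced. The penalized ELBO and the loss add up to the average of a single $\log x$. After bounding it by $x-1$, one is left with a quantity whose expectation can be read off the definition of the R\'enyi divergence. No duality formula, Gibbs distribution or Jensen inequality is needed, nor any distribution on the union of the models. The ingredients are classical. The passage from one term to a sum is Li's. Dividing by the density of the estimator is familiar from single-draw PAC-Bayes bounds \citep{Catoni,BF}. The inequality $\log x\le x-1$ is the textbook route to Gibbs' inequality, and underlies the representation of the Kullback--Leibler divergence used by \citet{NWJ}. Our contribution is the shortcut obtained by combining them.

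Section \ref{sec:framework} fixes the notation. Section \ref{sec:main} states the two theorems and explains the argument, and Section \ref{sec:pca} turns to probabilistic Principal Component Analysis (PCA). Complete proofs are in the appendix.

\section{Framework}
\label{sec:framework}

The setting is that of \citet{CA}. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P^0$, and $\E$ is the expectation over them. There are countably many models $\mathcal{M}_K=\{P_\theta:\theta\in\Theta_K\}$, whose parameter sets need not be disjoint. Model $K$ comes with a weight $\pi_K>0$, where $\sum_K\pi_K=1$, a prior $\Pi_K$, and a variational family $\mathcal{F}_K$ of distributions on $\Theta_K$. We write $p^0$ and $p_\theta$ for densities with respect to a common $\sigma$-finite measure $\mu$, with $p_\theta(x)$ jointly measurable, and $\ell_n(\theta)=\sum_{i=1}^n\log p_\theta(X_i)$ for the log-likelihood.

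The Kullback--Leibler divergence $\KL(P,R)$ equals $\int\log(dP/dR)\,dP$ if $P\ll R$, and $+\infty$ otherwise. For $\alpha\in(0,1)$, the R\'enyi divergence \citep{vEH} is
\begin{equation}
\label{eq:renyi}
D_\alpha(P_\theta,P^0)=-\frac{1}{1-\alpha}\log\int p_\theta^{\alpha}\,(p^0)^{1-\alpha}\,d\mu\ \in[0,+\infty].
\end{equation}

The tempered ELBO of $\rho\in\mathcal{F}_K$ is
\[
\ELBO_K(\rho)=\alpha\int\ell_n\,d\rho-\KL(\rho,\Pi_K),
\]
with the convention $\infty-\infty=-\infty$, both in the integral and in the difference. The procedure maximizes it within each model, and then compares the maxima after subtracting $\log(1/\pi_K)$. Its output is therefore a pair
\begin{equation}
\label{eq:procedure}
(\hat K,\hat\rho)\in\argmax_{K,\ \rho\in\mathcal{F}_K}\big\{\ELBO_K(\rho)+\log\pi_K\big\}.
\end{equation}
In \citet{CA}, $\hat\rho$ is denoted by $\tilde\pi^{\hat K}_{n,\alpha}(\cdot|X_1^n)$. As is implicit there, we take this pair to exist and to depend measurably on the data.

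\begin{remark}
The definition of $D_\alpha(P_\theta,P^0)$ displayed in \citet{CA} agrees with \eqref{eq:renyi} when $P_\theta\ll P^0$, and is $+\infty$ otherwise. The proof there uses \eqref{eq:renyi}, and the theorems have to be read in this way. For example, take the single model $P_\theta=\mathrm{Bernoulli}(\theta)$, $\theta\in[0,1]$, with $P^0=\delta_0$, a uniform prior and $\mathcal{F}_1=\{\Pi_1\}$. Assumption \eqref{eq:mass} below holds with $r_n=1$, yet the other convention would make the risk infinite.
\end{remark}

\section{Consistency of the ELBO criterion}
\label{sec:main}

Suppose first that $P^0$ belongs to some model $\mathcal{M}_{K_0}$. The only further hypothesis is the variational prior mass condition of \citet{AR}.

\medskip
\noindent\textbf{\textit{Assumption:}} \textit{For some $r_n$ and some $\rho_{K_0,n}\in\mathcal{F}_{K_0}$,}
\begin{equation}
\label{eq:mass}
\int\KL(P^0,P_\theta)\,\rho_{K_0,n}(d\theta)\le r_n
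\quad\text{and}\quad
\KL(\rho_{K_0,n},\Pi_{K_0})\le nr_n.
\end{equation}

\begin{theorem}[\citealp{CA}]
\label{thm:true}
Under Assumption \eqref{eq:mass}, for every $\alpha\in(0,1)$,
\[
\E\bigg[\int D_\alpha(P_\theta,P^0)\,\hat\rho(d\theta)\bigg]
\le\frac{1+\alpha}{1-\alpha}\,r_n+\frac{\log(1/\pi_{K_0})}{n(1-\alpha)}.
\]
\end{theorem}

The idea is to draw $\theta$ from $\hat\rho$ and to consider the weight
\[
x=\frac{\pi_{\hat K}}{(d\hat\rho/d\Pi_{\hat K})(\theta)}\times\frac{e^{\alpha\ell_n(\theta)}}{\prod_{i}p^0(X_i)^\alpha}\times e^{n(1-\alpha)D_\alpha(P_\theta,P^0)}.
\]
The first factor turns an average under $\hat\rho$ into at most an average under the prior. For fixed $\theta$, the third factor is the reciprocal of the mean of the second. So $x$ has mean at most $1$, and $\log x$ has mean at most $0$. But the average of $\log x$ under $\hat\rho$ is $n(1-\alpha)$ times the loss, plus the recentred criterion that $(\hat K,\hat\rho)$ maximizes. Appendix \ref{app:true} writes this as one chain of inequalities.

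The chain makes no use of a true model, so it also covers misspecification. In the next statement $P^0$ is arbitrary.

\begin{theorem}[\citealp{CA}]
\label{thm:oracle}
Given numbers $r_{K,n}\ge0$, let $\Theta_K(r_{K,n})$ consist of those $\theta^*\in\Theta_K$ such that some $\rho_{K,n}\in\mathcal{F}_K$ satisfies
\begin{equation}
\label{eq:cond}
\int\E\bigg[\log\frac{p_{\theta^*}(X_1)}{p_\theta(X_1)}\bigg]\rho_{K,n}(d\theta)\le r_{K,n}
\quad\text{and}\quad
\KL(\rho_{K,n},\Pi_K)\le nr_{K,n}.
\end{equation}
For every $\alpha\in(0,1)$,
\begin{multline*}
\E\bigg[\int D_\alpha(P_\theta,P^0)\,\hat\rho(d\theta)\bigg]\\
\le\inf_{K}\bigg\{\frac{\alpha}{1-\alpha}\inf_{\theta^*\in\Theta_K(r_{K,n})}\KL(P^0,P_{\theta^*})
+\frac{1+\alpha}{1-\alpha}\,r_{K,n}+\frac{\log(1/\pi_K)}{n(1-\alpha)}\bigg\}.
\end{multline*}
\end{theorem}

\section{Application to probabilistic PCA}
\label{sec:pca}

The example of \citet{CA} can be shortened as well. For $K=1,\dots,d$, model $K$ has weight $1/d$ and consists of the laws
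\[
P_{\W}=\mathcal{N}(0,\W\W^T+\sigma^2\I_d),\qquad \W\in\mathbb{R}^{d\times K},
\]
where $\sigma^2>0$ is known. Under $\Pi_K$ the entries of $\W$ are independent $\mathcal{N}(0,s^2)$ variables. The family $\mathcal{F}_K$ contains all distributions with independent Gaussian columns. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{theorem}
\label{thm:pca}
If $P^0=P_{\W_0}$ with $\W_0\in\mathbb{R}^{d\times K_0}$ and $1\le K_0\le d$, then for every $\alpha\in(0,1)$,
\[
\E\bigg[\int D_\alpha(P_{\W},P_{\W_0})\,\hat\rho(d\W)\bigg]
\le\frac{1}{n(1-\alpha)}\bigg\{\frac{dK_0}{2}\log\Big(1+\frac{\alpha ns^2}{\sigma^2}\Big)+\frac{\|\W_0\|_F^2}{2s^2}+\log d\bigg\}.
\]
\end{theorem}

When $\alpha$, $s$ and $\sigma$ are fixed and the entries of $\W_0$ are bounded, this is $\mathcal{O}(dK_0\log(n)/n)$, which implies the rate $\mathcal{O}(dK_0\log(dn)/n)$ of \citet{CA}. The trace and determinant estimates of that paper are avoided by keeping the latent variable, a standard device in the analysis of latent variable models \citep[see, e.g.,][]{CAA,YPB}.

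\section*{Discussion}

For a fixed sample, our bound is cruder than the one given by the Donsker--Varadhan formula, since it has $S-1$ in place of $\log S$, where $S$ is the sum in \eqref{eq:chain}. This costs nothing in the end, because the standard proof retains only the fact that $\E[S]\le1$.

Optimality in \eqref{eq:procedure} is used only to compare the output with one fixed competitor. If an algorithm misses the maximum by a random amount $\Delta\ge0$, the same chain gives all three theorems with the additional term $\E[\Delta]/(n(1-\alpha))$. Optimization errors of this kind are studied by \citet{AR} and \citet{KA}.

\appendix

\section{Proof of Theorem \ref{thm:true}.}
\label{app:true}

We show, without assuming a true model, that for every $K$ and every $\rho\in\mathcal{F}_K$,
\begin{multline}
\label{eq:bound}
n(1-\alpha)\,\E\bigg[\int D_\alpha(P_\theta,P^0)\,\hat\rho(d\theta)\bigg]\\
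\le B:=\alpha n\int\KL(P^0,P_\theta)\,\rho(d\theta)+\KL(\rho,\Pi_K)+\log\frac1{\pi_K}.
\end{multline}
The theorem is the case $(K,\rho)=(K_0,\rho_{K_0,n})$, where $B\le(1+\alpha)nr_n+\log(1/\pi_{K_0})$.

\begin{proof}[Proof of \eqref{eq:bound}]
We may assume $B<\infty$. Put $\Lambda(\theta)=\prod_{i=1}^np_\theta(X_i)/p^0(X_i)$ and
\[
\mathcal{L}_K(\rho)=\alpha\int\log\Lambda\,d\rho-\KL(\rho,\Pi_K)+\log\pi_K.
\]
This is the criterion in \eqref{eq:procedure} minus $\alpha\sum_i\log p^0(X_i)$, so $(\hat K,\hat\rho)$ maximizes it. Fubini's theorem, which applies because $\log\Lambda\le\Lambda$ and $\E[\Lambda(\theta)]\le1$, gives $\E[\mathcal{L}_K(\rho)]=-B$. In particular, almost surely $\mathcal{L}_{\hat K}(\hat\rho)>-\infty$, and $\hat\rho$ has a density $f$ with respect to $\Pi_{\hat K}$.

Fix $m>0$ and let $h(\theta)=\min\{m,\,n(1-\alpha)D_\alpha(P_\theta,P^0)\}$. By maximality, and then by $\log x\le x-1$, almost surely
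\begin{equation}
\label{eq:chain}
\begin{aligned}
\int h\,d\hat\rho+\mathcal{L}_K(\rho)
\ \le\ \int h\,d\hat\rho+\mathcal{L}_{\hat K}(\hat\rho)
&=\int\log\frac{\pi_{\hat K}\,\Lambda^\alpha e^{h}}{f}\,d\hat\rho\\
&\le\pi_{\hat K}\int_{\{f>0\}}\Lambda^\alpha e^{h}\,d\Pi_{\hat K}-1\\
&\le\sum_J\pi_J\int\Lambda^\alpha e^{h}\,d\Pi_J-1.
\end{aligned}
\end{equation}
The integrals can be merged in the first line because $h$ is bounded and $\mathcal{L}_{\hat K}(\hat\rho)>-\infty$.

By independence and \eqref{eq:renyi}, $\E[\Lambda(\theta)^\alpha]=e^{-n(1-\alpha)D_\alpha(P_\theta,P^0)}\le e^{-h(\theta)}$ for each $\theta$. The last line of \eqref{eq:chain} therefore has expectation at most $\sum_J\pi_J-1=0$, by Tonelli's theorem. Hence $\E[\int h\,d\hat\rho]\le B$, and \eqref{eq:bound} follows by monotone convergence as $m\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}.}

\begin{proof}
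Take any $K$ and any $\theta^*\in\Theta_K(r_{K,n})$ with $\KL(P^0,P_{\theta^*})<\infty$; if there is no such pair, the bound is infinite. Let $\rho=\rho_{K,n}$ be as in \eqref{eq:cond}. Since
\[
\KL(P^0,P_\theta)=\KL(P^0,P_{\theta^*})+\E\bigg[\log\frac{p_{\theta^*}(X_1)}{p_\theta(X_1)}\bigg],
\]
inequality \eqref{eq:bound} holds with $B\le\alpha n\,\KL(P^0,P_{\theta^*})+(1+\alpha)nr_{K,n}+\log(1/\pi_K)$. Divide by $n(1-\alpha)$ and take the infimum over $\theta^*$ and $K$.
\end{proof}

\section{Proof of Theorem \ref{thm:pca}.}

\begin{proof}
For $\W\in\mathbb{R}^{d\times K_0}$, $P_{\W}$ is the law of $X$ when $Z\sim\mathcal{N}(0,\I_{K_0})$ and $X|Z\sim\mathcal{N}(\W Z,\sigma^2\I_d)$. The Kullback--Leibler divergence between two marginal laws is at most that between the joint laws; this is the data processing inequality \citep[see][]{vEH}. Thus
\[
\KL(P_{\W_0},P_{\W})\le\frac{\E_Z\|(\W-\W_0)Z\|^2}{2\sigma^2}=\frac{\|\W-\W_0\|_F^2}{2\sigma^2}.
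\]
Let $\rho\in\mathcal{F}_{K_0}$ be the Gaussian distribution with mean $\W_0$ and independent entries of variance $\tau^2$. In \eqref{eq:bound} we then have
\[
B\le\frac{\alpha n\,dK_0\tau^2}{2\sigma^2}
+\frac{dK_0}{2}\bigg(\frac{\tau^2}{s^2}-1+\log\frac{s^2}{\tau^2}\bigg)
+\frac{\|\W_0\|_F^2}{2s^2}+\log d.
\]
With $\tau^{-2}=\alpha n/\sigma^2+1/s^2$, the first two terms add up to $\frac{dK_0}{2}\log(1+\alpha ns^2/\sigma^2)$.
\end{proof}

\end{document}
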